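# Computation Governs the Price of a Pivot in Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2026) propose $\sqrt{(1+s)\,T\log V}$ as the regret of online learning over a polytope with $V$ vertices when the benchmark makes $s$ basis pivots. We determine how far this rate can be improved. With unlimited computation, a pivot contributes only $\log(dT)$ under the square root, where $d$ is the number of variables. Under the planted clique conjecture, we prove that no polynomial-time learner improves on the proposed rate by more than a factor $O(\sqrt{\log\log V})$. The lower bound holds on simple polytopes, against a comparator that crosses one edge at a time and never revisits a vertex. It also holds for shortest path on explicit series-parallel networks, where it persists over arbitrarily large polynomial numbers of pivots. Polynomial-time learners attain the proposed rate on both families, so the gap between efficient and unrestricted learning is polynomial in $d$.

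## 1 Introduction

Many systems solve the same linear program repeatedly under changing costs. A router maintains a tree of next hops, and a logistics planner maintains a basic shipping plan. Such solutions are naturally revised by a *pivot*, which exchanges one basic variable for another. An online learner must commit before each cost vector arrives, and we would like it to compete with any solution that is maintained by few pivots.

Li et al. [1] study regret through *polyhedral instability*, the number of changes of an active region. For min-cost flow with $V$ basic feasible solutions and $s$ basis pivots, their Section 4.3 states the rate
$$\sqrt{(1+s)\,T\log V}.\tag{1}$$
This is the cost of learning the whole solution again after every pivot. It looks wasteful, since a pivot is described by two indices while $\log V$ can be polynomial in the dimension. Their Remark 4.4 leaves open what happens when region identification is computationally constrained.

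We show that the answer depends on running time. A counting argument improves (1) by a polynomial factor, so (1) is not the statistical rate. For polynomial-time learners, however, it is essentially the right rate. The reason is that one pivot can change many coordinates at once, in a way that an efficient observer cannot tell from fresh randomness.

Our contributions are as follows. All three assume the planted clique conjecture for ordinary graphs.

- We construct simple polytopes on which the best efficient regret is (1) up to a factor $O(\sqrt{\log\log V})$, although regret $O(\sqrt{T(\log V+s\log d)})$ is attainable (Theorem 4.1).
- We prove the same near-optimality of (1) for online shortest path, and hence for min-cost flow. We also determine the efficient regret against the round-wise optimum, up to a factor $O(\log\log V)$ (Theorem 4.2).
- We show that no additive term polynomial in $d$ removes the gap, and that a polynomial gap occurs on square grids, the graph family used in the experiments of [1] (Corollaries 4.3 and 4.4).

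The closest earlier lower bound is due to Assos, Brahmbhatt and Hazan [2]. It concerns exp-concave losses and recurring comparators, assumes hypergraphic planted clique, and leaves a factor of about $\sqrt d$ to the best efficient algorithm. Our losses are linear, and our bounds are tight up to logarithms. Appendix C discusses related work and the origins of the techniques.

## 2 Problem Setup and Preliminary Background

**Polytopes and pivots.** Let $P=\{x\in\mathbb R^d:Ax=b,\ x\ge0\}$ be nonempty and bounded, with rational data and $A$ of full row rank. Write $V$ for the number of vertices, $N_B$ for the number of feasible bases, and $x(B)$ for the vertex of a feasible basis $B$. Two feasible bases differ by a *pivot* if they differ in one column. We call $P$ *nondegenerate* if all basic variables of all feasible bases are positive. Then $P$ is simple, $N_B=V$, and pivots are the edges of $P$.

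**Online protocol.** The learner receives $(A,b,T,s)$. In round $t$ it plays any $x_t\in P$ and then observes a rational linear loss $\ell_t$ with $|\ell_t|\le1$ on $P$. The losses are fixed in advance. A learner may be randomized. It is *efficient* if its running time is polynomial in $T$, $s$ and the encoding length of its input.

**Definition 2.1 (Pivot regret).** A sequence $u_1,\dots,u_T$ belongs to $\mathcal U_s$ if $u_t=x(B_{k_t})$ for some indices $0\le k_1\le\dots\le k_T\le s$ and feasible bases $B_0,\dots,B_s$, where consecutive bases are equal or differ by a pivot. Set
$$\mathrm{Reg}_T(s)=\sum_{t=1}^T\ell_t(x_t)-\min_{u\in\mathcal U_s}\sum_{t=1}^T\ell_t(u_t).$$
A loss sequence is *$s$-stable* if some $u\in\mathcal U_s$ has $u_t\in\arg\min_P\ell_t$ for every $t$.

On $s$-stable sequences, $\mathrm{Reg}_T(s)$ is the regret against the round-wise optimum, which is the benchmark defined in [1]. On general sequences it is regret against a piecewise-constant comparator, as in the epoch arguments of [1]. We treat both.

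**Planted clique.** Let $G(M,\frac12,k)$ be the random graph $G(M,\frac12)$ with a clique added on a uniformly random set of $k$ vertices. We use the standard detection form of the conjecture [4, 12].

**Assumption 2.2.** For every $\beta<1/2$, every sequence $k\le M^\beta$ and every randomized polynomial-time test, the acceptance probabilities on $G(M,\frac12)$ and $G(M,\frac12,k)$ differ by $o(1)$ as $M\to\infty$.

All parameter sequences below are polynomially bounded and computable in time polynomial in their index. The letter $c$ in a lower bound denotes a positive absolute constant.

## 3 Pivots Carry Little Information

We first record two benchmarks. Both follow from standard exponential-weights arguments, given in Appendix A.

**Proposition 3.1 (Additive rate).** Let $\Lambda=\ln N_B+s\ln(d^2(T+1))$. On every $P$, some learner guarantees $\mathrm{Reg}_T(s)\le\sqrt{2T\Lambda}$. Some learner guarantees $\mathrm{Reg}_T(s)\le4\Lambda$ on $s$-stable sequences.

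On a nondegenerate polytope, this replaces the product $(1+s)\log V$ by the sum $\log V+s\log(dT)$. Against the round-wise optimum, the factor $\sqrt T$ disappears as well. These learners enumerate all pivot sequences.

**Proposition 3.2 (Efficient tracking of paths [5, 6]).** Let $P$ be the unit-flow polytope of a directed acyclic graph, and let $\Lambda'=1+(1+s)\ln(VT)$. Efficient learners guarantee expected regret $O(\sqrt{T\Lambda'})$ in general, and $O(\Lambda')$ on $s$-stable sequences.

The second benchmark charges a pivot as much as an arbitrary jump. The next section shows that efficient learners cannot do much better.

## 4 Lower Bounds and the Computational Gap

### 4.1 Simple Polytopes Hide Unpredictable Walks

Partition $[m]$ into groups $G_1,\dots,G_n$ whose sizes differ by at most one. Put $\Delta=(2m)!\,2^{2m}$ and $\theta=1/(4\Delta)$. For $C\in\{1,2\}^{m\times m}$, define
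$$P_C=\Big\{(a,z)\in\mathbb R^{2m}:\ a\ge0,\ \ \sum_qa_q=1,\ \ 0\le z\le Ca,\ \ y_i:=\sum_{r\in G_i}z_r\le2+\theta^i\ \ \forall i\Big\}.\tag{2}$$
Adding slack variables puts $P_C$ in standard form with $d=3m+n$.

Choose one row $r_i$ in each group. Hold these coordinates of $z$ at their upper bounds and all others at zero. When $a=e_q$, the resulting vertex has $y=(C_{r_1q},\dots,C_{r_nq})$. Changing $q$ takes one pivot and refreshes all $n$ entries of $y$. A walk therefore reads out a hidden submatrix of $C$, one column per pivot. We show that this submatrix can look like independent coin flips, even to a learner who knows $C$.

**Theorem 4.1 (Pivot regret on simple polytopes).** Fix $\alpha\in(0,1/2)$. Let $n,s,T$ be indexed by $m$, with
$$n\to\infty,\qquad\max\{n,1+s\}\le m^\alpha,\qquad T\ge n(1+s).$$
Every $P_C$ is nondegenerate and has $\log V=\Theta(n\log m)$. Moreover:

**(a)** Some learner guarantees $\mathrm{Reg}_T(s)=O\big(\sqrt{(n+s)\,T\log m}\big)$ on every $P_C$.

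**(b)** An efficient learner guarantees $\mathrm{Reg}_T(s)=O\big(\sqrt{(1+s)\,T\,n\log m}\big)$ on every $P_C$.

**(c)** Under Assumption 2.2, for every efficient learner and all large $m$, there are a matrix $C$ and a loss sequence with
$$\mathbb E\,\mathrm{Reg}_T(s)\ge c\sqrt{(1+s)\,T\,n}.$$
This holds even if the comparator pivots at announced times and never returns to a vertex.

For $n=m^{\Omega(1)}$, parts (b) and (c) differ by a factor $O(\sqrt{\log\log V})$. For example, take $n=1+s=\lfloor m^\alpha\rfloor$ and $T=n^2$. Then regret $O(T^{3/4}\sqrt{\log T})$ is attainable, but every efficient learner has linear regret. The proofs are in Appendices A.2 and B.2.

### 4.2 Shortest Paths Pay the Full Price Repeatedly

Theorem 4.1 places a random matrix in the constraints and allows fewer than $d$ pivots. The next result has neither restriction.

Let $w=g=n^5$ and $m=n^6$, and partition $[m]$ into groups $G_1,\dots,G_n$ of size $g$. The network $D_n$ has *lanes* $0,1,\dots,w$ that share only the sink. One arc joins the source to the start of each lane. A lane consists of $n$ bundles in series, and its $i$-th bundle has $g$ parallel arcs indexed by $G_i$. The unit-flow polytope has $d=\Theta(n^{11})$ and $V=(w+1)g^n$, so $\log V=\Theta(n\log n)$.

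A basis stores a route in every lane, and one pivot at the source activates any of them. The adversary interleaves many hidden routes among random losses. By symmetry, a learner that exploits these routes must also exploit one supplied by a planted clique instance.

**Theorem 4.2 (Pivot regret for shortest path).** Suppose Assumption 2.2 holds. Let $s\ge4n^6$ and $T\ge ns$ be indexed by $n$. For every efficient learner on $D_n$ and all large $n$:

**(a)** Some loss sequence forces $\mathbb E\,\mathrm{Reg}_T(s)\ge c\sqrt{sTn}$.

**(b)** Some $s$-stable loss sequence forces $\mathbb E\,\mathrm{Reg}_T(s)\ge c\,sn$.

All arc losses lie in $\{-1,0,1\}$.

The proof is in Appendix B.3. Together with Section 3, it gives the following rates on $D_n$.

| Loss sequences | Unrestricted | Efficient, lower bound | Efficient, upper bound |
|---|---|---|---|
| General | $O(\sqrt{sT\log n})$ | $\Omega(\sqrt{sTn})$ | $O(\sqrt{sTn\log n})$ |
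| $s$-stable | $O(s\log n)$ | $\Omega(sn)$ | $O(sn\log n)$ |

### 4.3 The Gap Survives Start-Up Costs and Grid Geometry

One might hope to pay a polynomial start-up cost once and then follow pivots cheaply. This is also impossible.

**Corollary 4.3 (No efficient additive bound).** Under Assumption 2.2, there are no constants $p\ge1$ and $\gamma\in(0,1)$ for which an efficient shortest-path learner always guarantees
$$\mathbb E\,\mathrm{Reg}_T(s)=O\Big(\sqrt{T\big(d^{p}+s(\log V)^{1-\gamma}\big)}\;\log^p(dT)\Big).$$

*Proof.* On $D_n$, take $s=d^{\lceil p\rceil}$ and $T=ns$. The displayed bound is then $o(\sqrt{sTn})$, contradicting Theorem 4.2(a). ∎

**Corollary 4.4 (Square grids).** Let $K=(g+1)w+gn=\Theta(n^{10})$, $s\ge K^2$ and $T\ge ns$. On the directed grid $\{0,\dots,K\}^2$, regret $O(\sqrt{sT\log K})$ is attainable. Under Assumption 2.2, every efficient learner has worst-case expected regret $\Omega(K^{1/20}\sqrt{sT})$.

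The embedding into the grid is given in Appendix B.4.

## 5 Conclusion

A pivot carries only logarithmically many bits, so unrestricted learners can improve the rate $\sqrt{(1+s)T\log V}$ by a polynomial factor. Under the planted clique conjecture, efficient learners can improve it by at most $O(\sqrt{\log\log V})$ in the worst case. Treating each pivot as a complete restart is therefore nearly optimal in polynomial time, both on our simple polytopes and for shortest path.

## Limitations

The lower bounds are conditional. Since the learners of Proposition 3.1 run in polynomial space, an unconditional version would separate P from PSPACE. The remaining $\log\log V$ factors and the sharp exponent on grids are open.

The flow constructions use degenerate pivots, all of which are counted. In Theorem 4.2(b), the comparator's flow is optimal in every round, but its basis need not be dual feasible. On nondegenerate polytopes we prove the full lower bound only for $1+s\le m^\alpha$. We make no claim about Lovász cells.

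## References

[1] Y. Li, F. Jiang, Y. Feng, K. Zheng, B. Alomair, L. Niu, B. Ramasubramanian, L. Bushnell, R. Poovendran. Polyhedral instability governs regret in online learning. arXiv:2605.13692, 2026.

[2] A. Assos, A. Brahmbhatt, E. Hazan. Tracking a small set of experts in online convex optimization. arXiv:2610.20416, 2026.

[3] P. Awasthi, M. Charikar, K. A. Lai, A. Risteski. Label optimal regret bounds for online local learning. COLT, 2015.

[4] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT, 2018.

[5] M. Herbster, M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.

[6] A. György, T. Linder, G. Lugosi. Tracking the best of many experts. COLT, 2005.

[7] E. Takimoto, M. Warmuth. Path kernels and multiplicative updates. *JMLR*, 2003.

[8] P. Diaconis, D. Freedman. Finite exchangeable sequences. *Annals of Probability*, 1980.

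[9] Q. Berthet, P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. COLT, 2013.

[10] D. Abram, A. Beimel, Y. Ishai, E. Kushilevitz, V. Narayanan. Cryptography from planted graphs: security with logarithmic-size messages. TCC, 2023.

[11] N. Amenta, G. M. Ziegler. Deformed products and maximal shadows of polytopes. *Contemporary Mathematics* 223, 1999.

[12] S. Hirahara, N. Shimizu. Planted clique conjectures are equivalent. STOC, 2024.

[13] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[14] M. Herbster, M. Warmuth. Tracking the best linear predictor. *JMLR*, 2001.

[15] S. Kale, C. Lee, D. Pál. Hardness of online sleeping combinatorial optimization problems. NeurIPS, 2016.

[16] E. Hazan, T. Koren. The computational power of optimization in online learning. STOC, 2016.

[17] P. Kothari, S. Vempala, A. Wein, J. Xu. Is planted coloring easier than planted clique? COLT, 2023.

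## Appendix A. Proofs: Upper Bounds

Numerical steps are carried out to sufficiently fine inverse-polynomial accuracy, which changes regret by $O(1)$.

### A.1 Proof of Propositions 3.1 and 3.2

**Step 1: Exponential weights.** Run exponential weights with rate $\eta$ over sequences of vertices, and play the weighted mean. Suppose each comparator has prior mass at least $e^{-\Lambda}$. Hoeffding's lemma bounds the regret by $\Lambda/\eta+\eta T/2$ [13], which is $\sqrt{2T\Lambda}$ at the best $\eta$.

On an $s$-stable sequence, take $\eta=1/2$. Replacing $\ell_t$ by $\tilde\ell_t=\ell_t-\min_P\ell_t\in[0,2]$ does not change the plays, and some comparator now has zero loss. Since $e^{-v/2}\le1-v/4$ on $[0,2]$, the total weight satisfies
$$e^{-\Lambda}\le\prod_t\big(1-\tilde\ell_t(x_t)/4\big).$$
Hence $\sum_t\tilde\ell_t(x_t)\le4\Lambda$.

**Step 2: Counting pivot sequences.** There are $N_B$ initial bases and at most $d^2$ choices at each of the $s$ steps. There are $\binom{T+s}{s}\le(T+1)^s$ index sequences. Thus the uniform prior on $\mathcal U_s$ proves Proposition 3.1.

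**Step 3: Fixed Share on paths.** Use the prior that starts at a uniform path and resamples it with probability $1/T$ in each round. A sequence with at most $s$ changes has mass at least $e^{-1}V^{-(1+s)}T^{-s}\ge e^{-\Lambda'}$. Given the last resampling time, the posterior weight of the current path is a product over its arcs. Dynamic programming over the graph and over the at most $T$ resampling times therefore samples the posterior in polynomial time [6, 7]. Step 1 gives Proposition 3.2. ∎

### A.2 Geometry of $P_C$ and Proof of Theorem 4.1(a, b)

For $R=(r_1,\dots,r_n)\in G_1\times\dots\times G_n$ and $q\in[m]$, let $v(R,q)$ be the point with $a=e_q$, with $z_r=C_{rq}$ for $r\in R$, and with $z_r=0$ otherwise.

**Lemma A.1.** For $n\le\sqrt m$, the polytope $P_C$ is nondegenerate and $\log V=\Theta(n\log m)$. Each $v(R,q)$ is a vertex. For $q\ne q'$, the vertices $v(R,q)$ and $v(R,q')$ differ by one pivot.

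*Proof.* **Nondegeneracy.** Fix a point of $P_C$. We claim that the gradients of its tight inequalities, together with that of $\sum_qa_q=1$, are linearly independent. Call the inequalities on the $y_i$ *caps*.

First omit the caps. Since $(Ca)_r\ge1$, at most one of the two bounds on $z_r$ is tight. It is the only remaining constraint involving $z_r$, so it has coefficient zero in any dependency. What is left are the tight constraints of a simplex, which are independent.

A dependency must therefore involve a cap. Take a minimal one. The gradients lie in $\mathbb Z^{2m}$ and have entries of magnitude at most 2, so Cramer's rule gives integer coefficients of magnitude at most $\Delta$. Let $\lambda_i$ be the coefficient of cap $i$. Evaluating the dependency at our point shows that $\sum_i\lambda_i\theta^i$ is an integer.

However, this sum has magnitude at most $\Delta\theta/(1-\theta)<1$. It is also nonzero. Indeed, if $i_0$ is the first index with $\lambda_{i_0}\ne0$, the later terms total at most $\theta^{i_0}\Delta\theta/(1-\theta)<\theta^{i_0}$ in magnitude. This contradiction proves the claim. Hence the vertices are exactly the points with $2m-1$ tight inequalities, no point has more, and $P_C$ is nondegenerate.

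**Adjacency.** The point $v(R,q)$ is feasible because $y_i=C_{r_iq}\le2$. It has $m-1$ tight inequalities on $a$ and $m$ on $z$, so it is a vertex. Replacing $q$ by $q'$ exchanges exactly one tight inequality.

**Counting.** These vertices give $V\ge\lfloor m/n\rfloor^n$. Conversely, at most two bounds $z_r\le(Ca)_r$ are tight in each group, since $y_i<3$. A vertex thus has at most $3n$ tight upper bounds and caps. Consequently, at most $3n+1$ of the $2m$ nonnegativity constraints are slack. These two lists determine the vertex, so $V\le(d+1)^{6n+1}$. ∎

Part (a) of Theorem 4.1 follows from Lemma A.1 and Proposition 3.1.

*Proof of Theorem 4.1(b).* **Step 1: Size of the losses.** Since $\sum_qa_q=1$, any loss can be written on $P_C$ as $\langle f,a\rangle+\langle f',z\rangle$. Taking $z=0$ gives $\|f\|_\infty\le1$. Every $z\ge0$ with all $y_i\le1$ is feasible for every $a$, and the loss has range at most 2. Hence $\sum_i\|f'_{G_i}\|_\infty\le2$. The losses therefore have dual norm at most 3 with respect to
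$$\|(a,z)\|^2=\|a\|_1^2+\sum_i\|z_{G_i}\|_1^2.$$

**Step 2: A regularizer.** For $x=(a,z)$, let $\psi(x)=\sum_j(x_j+\frac1m)\ln(x_j+\frac1m)$. In each of the $n+1$ blocks, the numbers $x_j+\frac1m$ sum to at most 4. Cauchy–Schwarz applied to the Hessian shows that $\psi$ is $\frac14$-strongly convex in this norm. Its Bregman divergence on $P_C$ satisfies
$$D_\psi(u,x)\le\|\nabla\psi(u)-\nabla\psi(x)\|_\infty\|u-x\|_1\le(6n+2)\ln(4m)=:\Gamma.$$

**Step 3: Aggregation.** By the standard mirror-descent inequality, a constant step $\eta$ gives regret at most $\Gamma/\eta+18\eta|I|$ against any fixed point on any interval $I$. A comparator in $\mathcal U_s$ has at most $1+s$ constant pieces. Summing over them and optimizing $\eta$ gives $O(\sqrt{(1+s)T\Gamma})$. Each update is a convex program over the explicit polytope (2). ∎

## Appendix B. Proofs: Lower Bounds

### B.1 Preliminary Results

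Fix an integer $L\ge1$. If $L=1$, set $\varepsilon=1$. Otherwise let $\varepsilon$ be the power of two in $\big(\frac1{32\sqrt L},\frac1{16\sqrt L}\big]$.

A *probe* is specified by a sign $\sigma$ and a linear function $h$ with $|h|\le1$ on $P$. It consists of $L$ consecutive rounds with losses
$$\ell_t=-\xi_t\,\sigma h,$$
where the $\xi_t$ are fresh independent signs of mean $\varepsilon$. The learner's *score* on the probe is $\frac1L\sum_t\sigma h(x_t)\in[-1,1]$. A probe is *fair* if $\sigma$ is uniform conditionally on $h$, the polytope, the learner's random bits and all earlier probes.

**Lemma B.1 (Fair probes).** For any learner, the average score on $J$ fair probes exceeds $1/5$ with probability at most $e^{-J/200}$.

*Proof.* Condition as in the definition of fairness. If $L=1$, the expected score is zero. Otherwise, the learner's information about $\sigma$ consists of at most $L$ signs $\sigma\xi_t$. The relative entropy between their laws under $\sigma=1$ and $\sigma=-1$ is at most
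$$L\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\le4L\varepsilon^2.$$
The expectation of $\sigma h(x_t)$ is at most the total variation distance between these laws. By Pinsker's inequality, this is at most $\varepsilon\sqrt{2L}<1/10$.

Each score thus lies in $[-1,1]$ and has conditional mean at most $1/10$. The Azuma–Hoeffding inequality gives the claim. ∎

**Lemma B.2 (From scores to regret).** Suppose the losses consist of $Q$ probes followed by zero losses, and let $\mu$ be the learner's expected average score. Let $\mathcal G$ be an event independent of the $\xi_t$. Suppose that on $\mathcal G$, some $u\in\mathcal U_s$ has $\sigma h(u_t)=\gamma$ in every probe round, for a constant $\gamma\in[0,1]$. Then
$$\mathbb E\,\mathrm{Reg}_T(s)\ge\varepsilon LQ(\gamma-\mu)-2T\Pr(\mathcal G^c).$$
If $L=\lfloor T/Q\rfloor\ge1$, then $\varepsilon LQ\ge\sqrt{TQ}/46$.

*Proof.* Since $\xi_t$ is independent of $(\sigma,h,x_t)$, the learner's expected loss is $-\varepsilon LQ\mu$. The best comparator has loss at most $-\gamma\sum_t\xi_t$ on $\mathcal G$, and at most $T$ otherwise. Its expected loss is therefore at most $-\gamma\varepsilon LQ+2T\Pr(\mathcal G^c)$. The last claim follows from $\varepsilon\ge1/(32\sqrt L)$ and $L\ge T/(2Q)$. ∎

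### B.2 Proof of Theorem 4.1(c)

**Proof strategy.** We use a graph to mask a matrix of random signs, publish the result as $C$, and probe the learner on those signs. A random graph hides the signs perfectly. A planted clique gives a short walk that reproduces all of them.

**Step 1: Construction.** Fix $\beta\in(\alpha,1/2)$, and set $M=2m$ and $k=\lfloor M^\beta\rfloor$. Given a graph on $M$ vertices, let $W\in\{\pm1\}^{m\times m}$ be the adjacency matrix between its two halves, with $+1$ denoting an edge. Partition the columns into groups $H_0,\dots,H_s$ whose sizes differ by at most one. Draw independent uniform signs $\sigma_{ij}$ and set
$$C_{rq}=\frac{3+\sigma_{ij}W_{rq}}2\qquad(r\in G_i,\ q\in H_j).$$

Let $h_i=\frac23y_i-\sum_qa_q$. This function is linear, and it lies in $[-1,1]$ on $P_C$. For $j=0,\dots,s$ in order, and for each $i\in[n]$, present the probe $(\sigma_{ij},h_i)$. There are $Q=n(1+s)$ probes, each of length $L=\lfloor T/Q\rfloor$. Remaining rounds have zero loss.

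Consider the test that runs the learner on this instance and accepts if its average score exceeds $1/5$. The test knows all the signs, and it runs in polynomial time.

**Step 2: The learner's score is small.** Under $G(M,\frac12)$, the matrix $C$ is uniform and independent of $(\sigma_{ij})$. Every probe is therefore fair, and Lemma B.1 bounds the acceptance probability by $e^{-Q/200}=o(1)$. By Assumption 2.2, it is also $o(1)$ under $G(M,\frac12,k)$. Under the planted distribution, then, $\mu\le1/5+o(1)$.

**Step 3: The clique supplies a comparator.** Let $\mathcal G$ be the event that the clique meets every $G_i$ and every $H_j$. Each group has at least $m^{1-\alpha}/2$ vertices, so it misses the clique with probability at most $\exp(-km^{-\alpha}/4)$. Since $\beta>\alpha$, a union bound gives $T\Pr(\mathcal G^c)=o(1)$.

On $\mathcal G$, choose clique vertices $r_i\in G_i$ and $q_j\in H_j$, and put $R=(r_1,\dots,r_n)$. Let the comparator play $v(R,q_j)$ during the probes with second index $j$. By Lemma A.1, it makes $s$ pivots at fixed times and visits distinct vertices. Since $W_{r_iq_j}=1$,
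$$\sigma_{ij}\,h_i\big(v(R,q_j)\big)=\sigma_{ij}\Big(\frac23C_{r_iq_j}-1\Big)=\frac13.$$

**Step 4: Regret.** Lemma B.2 gives
$$\mathbb E\,\mathrm{Reg}_T(s)\ge\Big(\frac13-\frac15-o(1)\Big)\frac{\sqrt{(1+s)Tn}}{46}-o(1).$$
The matrix $C$ and the losses are independent of the learner's random bits. Some fixed realization therefore attains this bound. ∎

### B.3 Proof of Theorem 4.2

**Proof strategy.** We define a loss distribution with $w$ interchangeable hidden routes per epoch, and check that a comparator follows them with few pivots. We then simulate this distribution with one route taken from a planted clique instance.

**Step 1: Epoch construction.** Let $\rho=n^{-4}$ and $\kappa=1/(n+1-\rho)$. Generate $\lfloor s/(4m)\rfloor$ independent epochs as follows.

1. Draw sets $R_1,\dots,R_w\subseteq[m]$, including each element independently with probability $\rho$. Set $R_0=\emptyset$.
2. For each $j\in[m]$, independently draw a label $\lambda_j$. Each label in $[w]$ has probability $\kappa\rho$, and label $0$ has probability $\kappa(1-\rho)\le1/n$. These probabilities sum to one because $w\rho=n$.
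3. Draw a column $Y^j\in\{\pm1\}^m$ that equals $+1$ on $R_{\lambda_j}$ and has independent uniform entries elsewhere.

Let $p_r(x)$ be the total flow, over all lanes, on arcs with index $r$. For each column $j$ in order, and each $i\in[n]$, present the probe with
$$\sigma h(x)=\sum_{r\in G_i}Y^j_r\,p_r(x),\tag{3}$$
where $\sigma$ is the entry of $Y^j$ at the first index of $G_i$. Every path uses one arc indexed by $G_i$, so $|h|\le1$. The total number of probes satisfies $sn/8\le Q\le sn/4$. Take $L=\lfloor T/Q\rfloor$ for part (a) and $L=1$ for part (b), and pad with zero losses.

**Step 2: A comparator with few pivots.** Let $\mathcal G$ be the event that, in every epoch:

- each of $R_1,\dots,R_w$ meets every $G_i$;
- each column has a $+1$ in every $G_i$;
- at most $2m/n$ columns have label $0$.

The individual failure probabilities are at most $e^{-\rho g}=e^{-n}$, $2^{-g}$ and, by a Chernoff bound, $e^{-m/(3n)}$. There are polynomially many such events, so $T\Pr(\mathcal G^c)=o(1)$.

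In an acyclic network with one sink, choosing one outgoing arc at every other node gives a spanning tree directed toward the sink. This tree is a feasible basis, and its flow follows the chosen arcs from the source. Changing the choice at one node is one pivot.

On $\mathcal G$, start each epoch by selecting an arc of $R_\lambda\cap G_i$ in bundle $i$ of lane $\lambda$, for all $\lambda\ge1$ and all $i$. This takes at most $wn=m$ pivots. Before column $j$, point the source to lane $\lambda_j$, at a total cost of at most $m$ pivots. If $\lambda_j=0$, also select a $+1$ arc in every bundle of lane $0$, at a total cost of at most $2m$ pivots.

An epoch thus uses at most $4m$ pivots. The comparator lies in $\mathcal U_s$ and has $\sigma h(u_t)=1$ in every probe round.

**Step 3: The test.** Set $M=n^7$ and $k=n^3=M^{3/7}$, so that $k/M=\rho$. Given a graph on $M$ vertices, let $W$ be the signed adjacency matrix between its first $m$ vertices and its next $m$ vertices.

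Choose one epoch uniformly at random, and generate all other epochs as in Step 1. In the chosen epoch, draw $R_2,\dots,R_w$ as before. Independently for each $j$, with probability $\kappa$, *keep* the $j$-th column of $W$ as $Y^j$. Otherwise draw a uniform label from $\{2,\dots,w\}$ and generate $Y^j$ as in Step 1.

Run the learner, and define the score of a column as the average of its $n$ probe scores. Accept if some kept column has score above $1/5$. The test runs in polynomial time, with all rational probabilities sampled up to exponentially small error.

**Step 4: The null case.** Under $G(M,\frac12)$, condition on the chosen epoch and on which columns are kept. The restriction of a kept column to $G_i$ is uniform and independent of all earlier probes. In (3), the function $h$ depends only on the products $\sigma Y^j_r$ for $r\in G_i$, and these are jointly independent of $\sigma$. Thus all $n$ probes of a kept column are fair. By Lemma B.1, the test accepts with probability at most $me^{-n/200}=o(1)$.

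**Step 5: The planted case.** We use the following bound [8, Theorem 4]. For an urn of $M$ balls in two colors, the color sequences of $J$ draws with and without replacement are within total variation distance $4J/M$. Taking $J=2m$, we may assume that the vertices used by the test belong to the clique independently with probability $\rho$. This changes the acceptance probability by $O(1/n)$.

Let $R_1$ be the set of clique rows. Give a kept column label $1$ if its vertex is in the clique, and label $0$ otherwise. These labels have probabilities $\kappa\rho$ and $\kappa(1-\rho)$. Each other label has probability $(1-\kappa)/(w-1)=\kappa\rho$. The sets, labels and columns therefore have exactly the law of Step 1, whichever epoch was chosen.

**Step 6: Symmetry bounds the score.** Let $\mu$ be the expected average score under Step 1. We claim that $\mu\le1/2$ for all large $n$. Suppose instead that $\mu>1/2$ for infinitely many $n$, and consider such an $n\ge10$.

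Pick a uniform column in a uniform epoch. Renaming the labels $1,\dots,w$ together with their sets preserves the distribution and leaves the learner's input unchanged. The column's expected score given label $\lambda$ is therefore the same for every $\lambda\ge1$. Label $0$ has probability at most $1/n$, so this common value is at least $\mu-1/n\ge2/5$. As scores are at most 1, the score exceeds $1/5$ with probability at least $1/4$ given label $1$.

Let $X$ count the columns of label $1$ in the chosen epoch, and let $X'\le X$ count those with score above $1/5$. The variable $X$ is binomial with mean $\nu=\kappa n^2\ge1$, and $\mathbb EX'\ge\nu/4$. By Cauchy–Schwarz,
$$\Pr(X'>0)\ge\frac{(\mathbb EX')^2}{\mathbb E[X^2]}\ge\frac{\nu^2/16}{\nu+\nu^2}\ge\frac1{32}.$$
All these columns are kept, so the test accepts planted graphs with probability at least $1/32-o(1)$ along this sequence of $n$. Together with Step 4, this contradicts Assumption 2.2 and proves the claim.

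**Step 7: Regret.** Lemma B.2 with $\gamma=1$ gives $\mathbb E\,\mathrm{Reg}_T(s)\ge\varepsilon LQ/2-o(1)$. For $L=\lfloor T/Q\rfloor$ this is $\Omega(\sqrt{sTn})$. Fixing a realization of the losses proves (a).

For $L=1$, every $\xi_t$ equals 1. On $\mathcal G$, the comparator has the minimum possible loss $-1$ in every probe round, so the sequence is $s$-stable. Outcomes outside $\mathcal G$ contribute at most $2T\Pr(\mathcal G^c)=o(1)$ to the expected regret. Some $s$-stable realization therefore forces expected regret at least $Q/2-o(1)=\Omega(sn)$, which proves (b). ∎

### B.4 Proof of Corollary 4.4

Arcs point right or up, and paths run from $(0,0)$ to $(K,K)$. Since $\ln N_B\le d=O(K^2)=O(s)$, Proposition 3.1 gives the upper bound. For the lower bound we embed the lanes of $D_n$.

**Lanes.** Lane $\lambda\in\{0,\dots,w\}$ starts at $o_\lambda=(g+1)(\lambda,w-\lambda)$. Its $i$-th bundle is the square $o_\lambda+(i-1)(g,g)+\{0,\dots,g\}^2$. In lane $\lambda$, the difference of the two coordinates is within $g$ of $(g+1)(2\lambda-w)$, so distinct lanes are disjoint. Consecutive squares of a lane share only a corner.

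**Losses.** In the local coordinates of a square, route $r\in\{0,\dots,g-1\}$ goes right to $(r,0)$, up to $(r,g)$, and right to $(g,g)$. Give its arc $(r,g-1-r)\to(r,g-r)$ the $(r+1)$-th index of $G_i$. All arcs indexed by $G_i$ leave the same antidiagonal of the grid, so every path uses at most one of them. Hence (3) still defines a probe.

**Pivots.** In each square, let the nodes in the top and bottom rows point right, except for the selected node $(r,0)$, which points up. Nodes in the other rows point up. We impose these rules only in local columns $0,\dots,g-1$. Changing a route then takes at most two pivots.

Below the antidiagonal through the $o_\lambda$, let nodes on the horizontal axis point right and all others point up. This leads the source to lane $w$. Turning the node $((g+1)\lambda,0)$ upward selects lane $\lambda<w$ instead, so changing lanes also takes at most two pivots. Fix all remaining choices arbitrarily.

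An epoch now costs at most $8m$ pivots. The proof in Appendix B.3, with $\lfloor s/(8m)\rfloor$ epochs, gives regret $\Omega(\sqrt{sTn})=\Omega(K^{1/20}\sqrt{sT})$. ∎

## Appendix C. Extended Related Work

**Tracking and polyhedral instability.** Fixed Share [5] and its efficient implementations [6] count arbitrary changes of the comparator. Norm-based tracking bounds [14] benefit when each change is short. Pivots are short in the graph of bases but may be long in norm. Measuring instability by pivots is suggested in [1]. Our proofs do not rely on the theorems of that paper.

**Computational lower bounds for regret.** Awasthi et al. [3] derive tight bounds for static online local learning from planted clique. We borrow their method of grouping vertices so that the groups meet the clique, and of using the learner's payoff as a test. Assos et al. [2] give a computational separation for tracking, with a comparator that alternates between two points. Their losses and comparator class differ from ours, and we do not close the gap in their problem. Other hardness results restrict which actions are available [15] or give only oracle access to the experts [16]. Here the polytope is explicit, and both static regret and ordinary switching regret admit efficient learners.

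**Ingredients of the reductions.** Masking a planted clique so that it encodes a random pattern is closely related to the planted random subgraph problems of Abram et al. [10]. Without its caps, $P_C$ is a deformed product in the sense of Amenta and Ziegler [11]. Hiding a challenge among simulated copies is a standard hybrid argument, and graphs with many planted cliques are studied in [17]. The use of [8] to make clique membership independent follows Berthet and Rigollet [9]. The new step is to realize these hidden structures as short pivot walks, on polytopes with so few vertices that each pivot costs almost the full $\log V$.
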